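# Testing Quantum Juntas on Unknown Input States

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum $k$-junta is an $n$-qubit unitary that acts on at most $k$ qubits. Existing junta testers measure distance on a maximally mixed input. We ask what testing costs when distance is measured on an arbitrary unknown state $\rho$, of which the tester receives copies. For distance parameter $\varepsilon$, we give

1. A tester that makes $O(k^2/\varepsilon^2)$ queries to $U$ and none to $U^\dagger$; and
2. For every $r$, a tester that makes at most $r$ queries to $U^\dagger$ and $\widetilde O\big(\frac{k}{\varepsilon}+\frac{k^2}{\varepsilon^2(r+1)}\big)$ queries in total.

Both use $\mathrm{poly}(k/\varepsilon)$ copies of $\rho$, whatever the value of $n$. Unless $\varepsilon$ is exponentially small in $k$, we show that the first bound is optimal up to a constant, and that the second is optimal up to logarithmic factors for every $r$. The lower bounds hold even for testers with $2^{\Omega(k)}$ copies of $\rho$.

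## 1 Introduction

Learning an unknown $n$-qubit unitary $U$ is exponentially expensive, but some of its structure can be checked cheaply. A basic example is whether $U$ is a *quantum $k$-junta*, meaning that $U=V_T\otimes I_{\overline T}$ for a set $T$ of at most $k$ qubits. Chen, Nadimpalli, and Yuen [CNY23] showed that $\widetilde O(\sqrt k)$ queries to $U$ and $U^\dagger$ distinguish a $k$-junta from a unitary that is far from all $k$-juntas.

Their distance is the normalized Hilbert–Schmidt distance, which describes the behavior of $U$ on a maximally mixed input. It may say nothing about the inputs on which $U$ is used. For instance, the unitary that exchanges $|0^n\rangle$ with $|1^n\rangle$ and fixes all other basis states is exponentially close to the identity, yet it flips every qubit of $|0^n\rangle$.

For Boolean functions, the usual remedy is *distribution-free* testing [GGR98], in which distance is measured under an unknown distribution that the tester can sample. The Boolean version appears among the open problems of [CNY23]. We ask the corresponding question about unitaries, where the role of the distribution is played by a quantum state. For an $n$-qubit density matrix $\rho$, let $\|A\|_\rho^2:=\mathrm{Tr}(\rho A^\dagger A)$ and

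$$\mathrm{dist}_\rho(U,V):=\min_{\theta}\frac1{\sqrt2}\|e^{i\theta}U-V\|_\rho=\sqrt{1-|\mathrm{Tr}(\rho U^\dagger V)|}.$$

At $\rho=I/2^n$ this is exactly the distance of [CNY23]. In general, $|\mathrm{Tr}(\rho U^\dagger V)|^2$ is the entanglement fidelity [Sch96] of $U^\dagger V$ on $\rho$.

**Problem 1** (Testing quantum $k$-juntas on an unknown state). The input is an oracle for $U$, together with copies of $\rho$. With probability at least $9/10$, output "Yes" if $U$ is a $k$-junta, and "No" if $\mathrm{dist}_\rho(U,V)\ge\varepsilon$ for every $k$-junta $V$.

The Boolean testers do not carry over. They reuse one sample for many queries, whereas a copy of $\rho$ cannot be cloned. They also rely on the function value changing abruptly, whereas the effect of a unitary on $\rho$ may be a sum of $k$ contributions of size $1/k$.

Our first result determines the cost of Problem 1 when $U$ can only be run forwards.

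**Theorem 1.1** (Informal version of Theorems 3.1 and 5.1). *Without access to $U^\dagger$, Problem 1 has query complexity $\Theta(k^2/\varepsilon^2)$.*

Thus unitaries are quadratically harder in $k$ than Boolean functions, for which $O(k)$ queries suffice [Bel19]. Our second result shows that $U^\dagger$ removes this gap, and determines the value of any limited number of inverse queries. Throughout, a tilde hides factors polylogarithmic in $k/\varepsilon$.

**Theorem 1.2** (Informal version of Theorems 4.1 and 5.1). *If at most $r$ queries may be made to $U^\dagger$, then Problem 1 has query complexity*

$$\widetilde\Theta\left(\frac k\varepsilon+\frac{k^2}{\varepsilon^2(r+1)}\right).$$

*In particular, it is $\widetilde\Theta(k/\varepsilon)$ with unrestricted access to $U^\dagger$.*

For example, at constant $\varepsilon$, allowing $\sqrt k$ inverse queries lowers the total cost from $k^2$ to about $k^{3/2}$.

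**Organization.** Sections 1.1 and 1.2 cover earlier work and the ideas behind the proofs. Section 2 sets up the tools shared by our testers. Section 3 gives the forward-only tester, Section 4 gives the trade-off, and Section 5 proves the lower bound.

### 1.1 Related Work

Table 1 compares our bounds with the closest known ones.

| Object and access | Uniform input | Unknown input |
|---|---|---|
| Boolean function | $\Theta(\sqrt k)$ [BGY26] | $O(k)$ [Bel19] |
| Unitary, $U$ and $U^\dagger$ | $\Theta(\sqrt k)$ [BGY26] | $\widetilde\Theta(k)$ (Theorems 4.1, 5.1) |
| Unitary, $U$ only | $\Theta(k/\log k)$ [BGY26] | $\Theta(k^2)$ (Theorems 3.1, 5.1) |
| Unitary, $r\le k$ uses of $U^\dagger$ | — | $\widetilde\Theta(k^2/(r+1))$ (Theorems 4.1, 5.1) |

*Table 1: Quantum query complexity of junta testing at small constant distance.*

**Testing Quantum Juntas.** Wang [Wan11] gave the first tester for unitary juntas, extending the Fourier sampling tester of Atıcı and Servedio [AS07]. The tester of [CNY23] combines the influence of Montanaro and Osborne [MO10] with the group testing algorithm of Ambainis et al. [ABRW16]. Bao, Gao, and Yao [BGY26] recently obtained the tight bounds $\Theta(\sqrt k/\varepsilon)$ with the inverse and $\Theta(k/(\varepsilon^2\log k))$ without it. All of these results concern $\rho=I/2^n$.

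**Distribution-Free Testing of Boolean Juntas.** At constant distance, Liu et al. [LCSSX18] gave a classical tester with $\widetilde O(k^2)$ queries, and Bshouty [Bsh19] improved this to $\widetilde O(k)$. Belovs [Bel19] gave a quantum tester with $O(k)$ queries and classical samples. Our outer loop, which grows a set of relevant coordinates and re-randomizes the others, comes from this line of work.

**The Power of Inverse Queries.** Tang and Wright [TW25a] proved that amplitude amplification and estimation lose their speedup without inverses. Wang, Carolan, and Childs [WCC26] strengthened this with a hybrid argument. Following [TW25a, BGY26], we mask the oracle with random phases and record the queries in the Fourier basis, as in Zhandry's method [Zha19]. Those arguments allow no inverse queries, while ours charges for each one.

### 1.2 Our Techniques

#### 1.2.1 The Testers

We define the influence of a set $S$ relative to $\rho$ by how much a random Pauli conjugation on $S$ changes the action of $U$ on $\rho$. This quantity is neither monotone nor subadditive, so group testing does not apply. Instead we put $S$ itself in a $p$-biased superposition and Fourier sample the register holding it. Only relevant qubits can appear in the sample. As $p$ moves from $0$ to $1$, the output state must travel a distance of order $\varepsilon$. A Cramér–Rao argument then shows that one query reveals a new qubit with probability $\Omega(\varepsilon^2/k)$.

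With $U^\dagger$, we can write the influence of $S$ into a phase. The phase accumulates over repetitions, and Fourier sampling then reveals many qubits at once, as in Jordan's gradient algorithm [Jor05].

To save inverse queries, we apply $U^\dagger$ only to the small branch of the computation in which the influence was detected. We then interfere this branch with fresh inputs. A branch of weight $\alpha^2$ produces a signal of order $\alpha$, and this gives the product form of the trade-off. Feeding an input in small pulses past a reused component is an idea from the transducers of [BY23, BJY24]. Serving many low-weight queries with a few real ones comes from Cleve et al. [CGMSY09].

#### 1.2.2 The Lower Bound

Our yes and no instances differ only on inputs that are hard to produce without knowing much of a hidden set of $\Theta(k)$ qubits. Replacing one qubit of that set changes the yes oracle by $O(\varepsilon/k)$. We apply the adversary method [HLŠ07] with a matrix that is a slowly varying function of Fourier degree, in the spirit of [BR18]. Each query makes first-order progress $O(\varepsilon/k)$ and second-order progress $O(\varepsilon^2/k^2)$. The random phases suppress the first-order term of a forward query, except to the extent that it cancels an earlier inverse query. Over $q$ queries, the first-order terms sum to $O(\sqrt{qr}\,\varepsilon/k)$.

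### 1.3 Future Work

We do not know whether the logarithmic factors in Theorem 1.2 are needed. We have not determined the optimal number of copies, and the tester of Theorem 4.1 uses more copies than queries. Our lower bound relies on $\rho$ being unknown and on small rotations. It therefore does not address a fully known $\rho$, or the Boolean question of [Bel19, CNY23].

## 2 Preliminaries

We assume $k\ge1$ and $0<\varepsilon\le1/2$. For $x\in\mathbb Z_4^n$, let $\sigma_x$ be the corresponding Pauli operator, and let $x|S$ be $x$ with the coordinates outside $S$ set to zero. Let $J$ be the set of *relevant* qubits, the union of the supports of the Pauli terms of $U$. Then $U$ is a $k$-junta exactly when $|J|\le k$. An unadorned $\|\cdot\|$ is the Euclidean or operator norm. In the analysis we purify each copy of $\rho$, and no algorithm touches the purifying registers.

### 2.1 The Query Model

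Testers may be adaptive and may use any number of ancillas. Bounds on queries and copies apply to every execution. We use controlled queries freely, which is justified by an observation of Tang and Wright.

**Lemma 2.1** ([TW25b]). *A tester for Problem 1 that uses controlled queries can be converted into one that uses the same numbers of ordinary forward and inverse queries.*

*Proof.* Add a dummy register $|0^n\rangle$ and a counter. To simulate a controlled $U^{\pm1}$, route the query to its target and add $\pm1$ to the counter if the control is on. Otherwise route it to the dummy register.

Fix a transcript of measurement outcomes. Write the original unnormalized final state on the oracle $e^{i\varphi}U$ as $\sum_g e^{ig\varphi}\chi_g$. The simulation ends in $\sum_g\chi_g\otimes|g\rangle\otimes U^{g_0-g}|0^n\rangle$, where $g_0$ is determined by the transcript. So the transcript has probability $\sum_g\|\chi_g\|^2$, which is its original probability averaged over $\varphi$. Both cases of Problem 1 are invariant under global phases. ∎

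### 2.2 Influence Relative to a State

**Definition 2.2.** For $S\subseteq[n]$ and uniform $x\in\mathbb Z_4^n$, let

$$\mathrm{Inf}^\rho_S:=\tfrac12\,\mathbf E_x\|U-\sigma_{x|S}U\sigma_{x|S}\|_\rho^2=1-\mathrm{Re}\,\mathrm{Tr}\big(\rho\, U^\dagger\,\mathbf E_x[\sigma_{x|S}U\sigma_{x|S}]\big).$$

The average deletes exactly the Pauli terms whose support meets $S$. At $\rho=I/2^n$ we therefore recover the influence used in [CNY23].

Monotonicity and subadditivity both fail for $\rho=|00\rangle\langle00|$. The sets $\{1\},\{2\},\{1,2\}$ have influences $1,0,\frac12$ when $U=I-2|10\rangle\langle10|$, and $0,0,\frac12$ when $U=I-2|11\rangle\langle11|$. The connection with distance survives.

**Lemma 2.3.** *If $\mathrm{dist}_\rho(U,V)\ge\varepsilon$ for every $k$-junta $V$, then $\mathrm{Inf}^\rho_{\overline T}\ge\varepsilon^2$ whenever $|T|\le k$.*

*Proof.* The operator $\mathbf E_x[\sigma_{x|\overline T}U\sigma_{x|\overline T}]$ is a contraction acting only on $T$. Writing each singular value as $(e^{i\varphi}+e^{-i\varphi})/2$ expresses it as the average of two unitaries on $T$. One of them, $V$, satisfies $\mathrm{Re}\,\mathrm{Tr}(\rho U^\dagger V)\ge1-\mathrm{Inf}^\rho_{\overline T}$. ∎

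**Remark 2.4.** Problem 1 contains the Boolean distribution-free problem. Take $\rho=\mathrm{diag}(\mathcal D)$ and $U_f=\mathrm{diag}((-1)^{f(x)})$. For $V$ acting on $T$, we have $\mathrm{Tr}(\rho U_f^\dagger V)=\mathbf E_{x\sim\mathcal D}[(-1)^{f(x)}\langle x|V|x\rangle]$. Here $\langle x|V|x\rangle$ is a function of $x_T$ of modulus at most one, so the best choice is the sign of $\mathbf E[(-1)^{f(x)}\mid x_T]$. Hence if $f$ is at distance $\delta$ from the Boolean $k$-juntas under $\mathcal D$, then $U_f$ is at distance exactly $\sqrt{2\delta}$ from the quantum $k$-juntas.

### 2.3 Probes and Biased Sampling

Define

$$G_S:=\sum_{x\in\mathbb Z_4^n}|x\rangle\langle x|\otimes\sigma_{x|S}U\sigma_{x|S}.$$

One query applies $G_S$, even when $S$ is held in superposition in an $n$-qubit *set register*. Paulis outside $J$ commute with $U$, so $G_S=G_{S\cap J}$.

A *probe* is a unitary circuit, acting on fresh ancillas and copies of $\rho$, that uses the set register only to apply $G_S$ or $G_S^\dagger$, possibly with further controls. It maps $|S\rangle$ to $|S\rangle\otimes F(S)$ for unit vectors satisfying $F(S)=F(S\cap J)$.

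The *basic probe* $F_0$ applies $G_S$ to a uniform superposition over $x$ and one copy of $\rho$. By Definition 2.2,

$$\|F_0(S)-F_0(\emptyset)\|^2=2\,\mathrm{Inf}^\rho_S.\tag{1}$$

Let $|p\rangle:=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$ and $|p^\perp\rangle:=\sqrt p\,|0\rangle-\sqrt{1-p}\,|1\rangle$. Write $S\sim_pR$ if $S$ contains each element of $R$ independently with probability $p$.

The procedure $\mathrm{Sample}(F,R,p)$ is a vector-valued form of biased Fourier sampling [KRS19]. It prepares the set register in $|p\rangle$ on $R$ and in $|0\rangle$ elsewhere, and runs the probe $F$. It then measures the qubits in $R$ in the basis $\{|p\rangle,|p^\perp\rangle\}$, and returns the set $D$ of positions with outcome $p^\perp$.

**Lemma 2.5.** *For $S\sim_pR$ and $j\in R$,*

$$\Pr[D\ne\emptyset]=\mathbf E\|F(S)-\mathbf EF(S)\|^2,\qquad \Pr[j\in D]=p(1-p)\,\mathbf E\|F(S\cup\{j\})-F(S\setminus\{j\})\|^2.$$

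*In particular, $D\subseteq J\cap R$ always.*

*Proof.* Applying $\langle p|$ to every qubit of $R$ leaves $\mathbf EF(S)$, and $1-\|\mathbf EF(S)\|^2$ is the stated variance. Applying $\langle p^\perp|$ to qubit $j$ leaves the $p$-biased superposition, over $S\subseteq R\setminus\{j\}$, of the vectors $\sqrt{p(1-p)}\,|S\rangle\otimes(F(S)-F(S\cup\{j\}))$. ∎

### 2.4 The Outer Loop

All our testers are instances of the following algorithm. Call $R$ *heavy* if $\mathrm{Inf}^\rho_R\ge\varepsilon^2/25$.

> **Algorithm 1: Junta Tester**
>
> **Input:** Subroutines Verify and Search, and a budget $B$
>
> **Output:** "Yes" or "No"
>
> 1. Set $T\leftarrow\emptyset$.
> 2. If $\mathrm{Verify}(\overline T)$ passes, output "Yes".
> 3. Call $\mathrm{Search}(\overline T)$ until it returns a nonempty set $D$, and set $T\leftarrow T\cup D$.
> 4. If $|T|>k$, output "No". Otherwise go to Step 2.
>
> Once Search has been called $B$ times in total, stop and output "No".

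**Lemma 2.6.** *Suppose that the following hold.*

- **(V)** *$\mathrm{Verify}(R)$ fails if $\mathrm{Inf}^\rho_R\ge\varepsilon^2$ and passes if $R$ is not heavy, in each case with error probability at most $1/(40(k+1))$.*
- **(S)** *$\mathrm{Search}(R)$ returns a subset of $J\cap R$. Its expected size is at least $y$ whenever $|J|\le k$ and $R$ is heavy.*

*Then Algorithm 1 with $B=\lceil40k/y\rceil$ calls Verify at most $k+1$ times and errs with probability at most $1/20$.*

*Proof.* The set $T$ grows between calls to Verify, so there are at most $k+1$ calls. All are correct except with probability $1/40$. If $U$ is $\varepsilon$-far from every $k$-junta, then by Lemma 2.3 a correct call never passes.

If $U$ is a $k$-junta, then $T\subseteq J$ throughout, so only the budget can cause rejection. When Verify is always correct, this requires $B$ searches on heavy sets. Let $Z$ be the number of such searches. The returned sets are disjoint subsets of $J$, so $k\ge y\,\mathbf EZ$. Markov's inequality gives $\Pr[Z\ge B]\le1/40$. ∎

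## 3 Testing with $O(k^2/\varepsilon^2)$ Forward Queries

**Theorem 3.1.** *Problem 1 can be solved with $O(k^2/\varepsilon^2)$ queries to $U$, as many copies of $\rho$, and no queries to $U^\dagger$.*

*Proof.* For $\mathrm{Verify}(R)$, prepare $(|0\rangle F_0(\emptyset)+|1\rangle F_0(R))/\sqrt2$ and measure the first qubit in the Hadamard basis. By (1), the outcome is "$-$" with probability $\mathrm{Inf}^\rho_R/2$. A Chernoff bound gives (V) with $O(\log(2k)/\varepsilon^2)$ repetitions.

For $\mathrm{Search}(R)$, draw $\vartheta$ uniformly from $(0,\pi/2)$ and run $\mathrm{Sample}(F_0,R,\sin^2\vartheta)$. This uses one query and one copy. Lemma 3.2 below gives (S) with $y=2\varepsilon^2/(25\pi^2k)$. The theorem follows from Lemma 2.6. ∎

**Lemma 3.2.** *If $|J|\le k$, this search returns a nonempty set with probability at least $2\,\mathrm{Inf}^\rho_R/(\pi^2k)$.*

*Proof.* Let $\overline F(p):=\mathbf E_{S\sim_pR}F_0(S)$, and let $v(p)$ be the probability that $\mathrm{Sample}(F_0,R,p)$ is nonempty. Since $F_0$ depends only on $S\cap J$, differentiation gives

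$$\overline F'(p)=\mathbf E\big[\xi\cdot(F_0(S)-\overline F(p))\big],\qquad \xi:=\sum_{j\in J\cap R}\frac{\mathbf 1[j\in S]-p}{p(1-p)},$$

where we used $\mathbf E\xi=0$. We have $\mathbf E\xi^2\le k/(p(1-p))$. By Cauchy–Schwarz and Lemma 2.5,

$$\|\overline F'(p)\|\le\sqrt{\frac{k\,v(p)}{p(1-p)}}.$$

For $p=\sin^2\vartheta$ we have $dp=2\sqrt{p(1-p)}\,d\vartheta$. Therefore, by (1),

$$\sqrt{2\,\mathrm{Inf}^\rho_R}=\|\overline F(1)-\overline F(0)\|\le2\sqrt k\int_0^{\pi/2}\sqrt{v(\sin^2\vartheta)}\,d\vartheta\le\pi\sqrt{k\,\mathbf E_\vartheta\, v(\sin^2\vartheta)}.$$

Squaring proves the lemma. ∎

## 4 Testing with a Limited Number of Inverse Queries

**Theorem 4.1.** *For every integer $r\ge0$, Problem 1 can be solved with at most $r$ queries to $U^\dagger$, with*

$$\widetilde O\left(\frac k\varepsilon+\frac{k^2}{\varepsilon^2(r+1)}\right)$$

*queries in total, and with $\mathrm{poly}(k/\varepsilon)$ copies of $\rho$.*

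Along the way we obtain a simpler tester that is also nearly linear in $k$ in its use of copies.

**Theorem 4.2.** *Problem 1 can be solved with $O(k\log^2(2k)/\varepsilon^2)$ queries to $U$ and $U^\dagger$, and as many copies of $\rho$.*

Section 4.1 reduces testing to the construction of probes that are sensitive to small changes in influence. Section 4.2 gives a first such probe. Section 4.3 gives one that uses few inverse queries, and Section 4.4 proves Theorem 4.1.

### 4.1 Reducing to Separators

Define the clipped influence

$$h(S):=\min\Big\{1,\ \max\Big\{0,\ \tfrac{10}{\varepsilon}\sqrt{\mathrm{Inf}^\rho_S}-1\Big\}\Big\}.$$

It depends only on $S\cap J$, vanishes at $\emptyset$, and equals $1$ on heavy sets. Let $\tau_{\max}$ be the least power of two that is at least $4k$.

**Definition 4.3.** A *separator of resolution $\tau$ and quality $\chi$* is a randomly chosen probe $F$ such that $\mathbf E_F\|F(S)-F(S')\|^2\ge\chi$ whenever $|h(S)-h(S')|\ge1/\tau$.

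A separator need not estimate the influence or clean up its workspace.

**Proposition 4.4.** *Suppose we have a subroutine satisfying (V), and separators of quality $\chi\le1$ at resolutions $2,4,\dots,\tau_{\max}$. Then Problem 1 can be solved with at most $k+1$ calls to Verify, together with separator runs whose resolutions sum to $O(k\log^2(2k)/\chi)$.*

*Proof.* Let $p_0:=1/(4k)$ and $Z_0:=2\ln(4k-1)$. We use the following search.

> **Algorithm 2: Search from Separators**
>
> **Input:** $R\subseteq[n]$
>
> **Output:** A subset of $J\cap R$
>
> 1. Choose each $\tau\in\{2,4,\dots,\tau_{\max}\}$ with probability $1/\tau$. With the remaining probability, return $\emptyset$.
> 2. Draw $p\in[p_0,1-p_0]$ with density $1/(Z_0\,p(1-p))$.
> 3. Draw $F$ from the separator of resolution $\tau$, and return $\mathrm{Sample}(F,R,p)$.

Let $\Delta_j(S):=h(S\cup\{j\})-h(S\setminus\{j\})$. If $\Delta_j(S)\ge p_0$, then some available $\tau$ has $\Delta_j(S)/2\le1/\tau\le\Delta_j(S)$. So in all cases

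$$\mathbf E_{\tau,F}\|F(S\cup\{j\})-F(S\setminus\{j\})\|^2\ge\tfrac\chi2\,(\Delta_j(S)-p_0).$$

Suppose that $|J|\le k$ and $R$ is heavy, and let $\overline h(p):=\mathbf E_{S\sim_pR}h(S)$. A union bound over $J\cap R$ gives $\overline h(p_0)\le1/4$ and $\overline h(1-p_0)\ge3/4$. The Margulis–Russo formula gives $\overline h'(p)=\sum_{j\in J\cap R}\mathbf E\Delta_j(S)$. By Lemma 2.5,

$$\mathbf E|D|\ge\frac{\chi}{2Z_0}\int_{p_0}^{1-p_0}\big(\overline h'(p)-kp_0\big)\,dp\ge\frac{\chi}{8Z_0}.$$

Lemma 2.6 now applies with $B=O(k\log(2k)/\chi)$. The resolutions used in $B$ searches have expected sum at most $B\log_2\tau_{\max}$. Aborting before the sum exceeds twenty times this value adds at most $1/20$ to the error probability. ∎

Our separators are tensor powers of smaller probes.

**Lemma 4.5.** *Let $f,f'$ be unit vectors with $|1-\langle f,f'\rangle|\ge g>0$, and let $t$ be uniform in $\{1,\dots,\lceil4/g\rceil\}$. Then $\mathbf E_t\|f^{\otimes t}-f'^{\otimes t}\|^2\ge1$.*

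*Proof.* Put $\gamma=\langle f,f'\rangle$. Summing the geometric series gives $|\mathbf E\gamma^t|\le2/(\lceil4/g\rceil\,|1-\gamma|)\le1/2$. The expectation in the statement equals $2-2\,\mathrm{Re}\,\mathbf E\gamma^t$. ∎

### 4.2 Writing Influence into a Phase

Fix $\kappa:=2^{-14}$ and a batch size $b$. Let $\psi$ consist of $b$ copies of $\rho$ and three ancillas: a uniform superposition over $l\in[b]$, a uniform superposition over $x\in\mathbb Z_4^n$, and a *flag* qubit in the state $|\kappa\rangle$. Let $P$ project onto this state of the ancillas, and let $\Lambda$ project the flag onto $|\kappa^\perp\rangle$.

The *meter* $M_S$ acts on the $x$ register and the $l$-th copy. It applies $G_\emptyset$ if the flag is $0$, and $G_S$ if the flag is $1$. It uses $O(1)$ forward queries.

On the range of $P$, the operator $K_S:=PM_S^\dagger\Lambda M_SP$ is the average, over the $b$ copies, of the one-copy operator

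$$\kappa(1-\kappa)\,\mathbf E_x\big[(U-\sigma_{x|S}U\sigma_{x|S})^\dagger(U-\sigma_{x|S}U\sigma_{x|S})\big].$$

This operator lies between $0$ and $4\kappa I$, and the copies are independent. Hence

$$w(S):=\langle\psi,K_S\psi\rangle=2\kappa(1-\kappa)\,\mathrm{Inf}^\rho_S\le2^{-12},\qquad\|(K_S-w(S))\psi\|\le b^{-1/2}.\tag2$$

Put $\phi_0(S):=(I-\Lambda)M_S\psi$ and $\phi_1(S):=\Lambda M_S\psi$. The vector $\phi_0(S)$ is a convex combination of two unit vectors, with weight $1-\kappa$ on $M_\emptyset\psi$. So for all $S$ and $S'$,

$$|\langle\phi_0(S),\phi_0(S')\rangle|\ge1-4\kappa\ge\tfrac12,\qquad\|\phi_1(S)\|^2=w(S).\tag3$$

Let $\beta:=\sqrt{2\kappa(1-\kappa)}\,\varepsilon/10$. Then $\mathrm{Inf}^\rho_S\ge\varepsilon^2$ exactly when $w(S)\ge100\beta^2$, and $S$ is heavy exactly when $w(S)\ge4\beta^2$. Writing $w=w(S)$ and $w'=w(S')$, the definition of $h$ gives

$$|h(S)-h(S')|\ge1/\tau\quad\Longrightarrow\quad|\sqrt w-\sqrt{w'}|\ge\beta/\tau\ \text{ and }\ \max\{w,w'\}\ge\beta^2.\tag4$$

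*Proof of Theorem 4.2.* Take $b=1$ and $\Pi_S:=M_S^\dagger\Lambda M_S$. Apply $M_S$, then the phase $\pm i$ on the range of $\Lambda$, and then $M_S^\dagger$. This prepares

$$F_\pm(S)=(I+(\pm i-1)\Pi_S)\psi.$$

Expanding the inner product,

$$\gamma_\pm:=\langle F_\pm(S),F_\pm(S')\rangle=1-w-w'+2\langle\psi,\Pi_S\Pi_{S'}\psi\rangle\pm i(w'-w).$$

So $|1-\gamma_\pm|\ge|w'-w|$ for at least one sign. Under the hypothesis of (4), this is at least $\beta^2/\tau$. Choosing the sign at random and applying Lemma 4.5 gives a separator of quality $1/2$ that uses $O(\tau/\varepsilon^2)$ queries and copies. Now apply Proposition 4.4, with the Verify subroutine of Section 3. ∎

### 4.3 A Probe That Rarely Inverts

The next probe uses a clock register with basis states $\mathsf{in}_j$ and $\mathsf{out}_j$ for $j\in[L]$, and one further basis state $\mathsf{loop}$.

> **Algorithm 3: The Recycling Probe**
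>
> **Input:** A set register holding $S$, and a unit vector $u\in\mathbb C^L$
>
> **Output:** The state $F_u(S)$
>
> Prepare $\sum_ju_j|\mathsf{in}_j\rangle\otimes\psi$. For $j=1,\dots,L$:
>
> 1. On the range of $P$, exchange the clock values $\mathsf{in}_j$ and $\mathsf{loop}$.
> 2. Apply $M_S$ if the clock reads $\mathsf{loop}$.
> 3. On the range of $I-\Lambda$, exchange the clock values $\mathsf{loop}$ and $\mathsf{out}_j$.
> 4. If $j<L$, apply $M_S^\dagger$ if the clock reads $\mathsf{loop}$.

Define the polynomials

$$V_j(z):=\sum_{e=1}^j u_e(1-z)^{j-e},\qquad o_j(z):=u_j-zV_{j-1}(z).$$

Thus $V_0=0$ and $V_j=V_{j-1}+o_j$.

**Lemma 4.6.** *After Step 3 of round $j$, the $\mathsf{loop}$ component is $\Lambda M_SV_j(K_S)\psi$. Moreover, with $w=w(S)$, the output $F_u(S)$ is within $6L^3/\sqrt b$ of*

$$\widehat F_u(S):=\sum_jo_j(w)\,|\mathsf{out}_j\rangle\phi_0(S)+\sum_jwV_{j-1}(w)\,|\mathsf{in}_j\rangle\psi+V_L(w)\,|\mathsf{loop}\rangle\phi_1(S).\tag5$$

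*Proof.* Drop the subscript $S$ and use induction on $j$. Round $j$ starts with $\mathsf{loop}$ component $M^\dagger\Lambda MV_{j-1}(K)\psi$, whose projection under $P$ is $KV_{j-1}(K)\psi$. Step 1 moves this projection to $\mathsf{in}_j$ and replaces it with $u_j\psi$. After Step 2, the $\mathsf{loop}$ component is therefore

$$\Lambda MV_{j-1}(K)\psi+M\,o_j(K)\psi.$$

Step 3 moves $(I-\Lambda)M\,o_j(K)\psi$ to $\mathsf{out}_j$ and leaves $\Lambda MV_j(K)\psi$, as claimed.

The output is thus (5) with each polynomial evaluated at $K$ and applied to $\psi$. Each of these $2L+1$ polynomials is $2L^2$-Lipschitz on $[0,1]$. By (2) and the spectral theorem, replacing $K$ with $w$ changes each term by at most $2L^2/\sqrt b$. ∎

Parallel runs of Algorithm 3 can share their queries.

**Lemma 4.7.** *Fix $u$, $t$ and $A>0$, and let $\Xi:=A\sum_{j<L}\big(\sum_{e\le j}|u_e|\big)^2$. There is a probe whose output is within $1/100$ of $F_u(S)^{\otimes t}$ whenever $w(S)\le A$. It makes*

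$$O\big(t\Xi+(L-1)\log(2L)\big)\ \text{ inverse queries and }\ O\big(t+t\Xi+L\log(2L)\big)\ \text{ forward queries.}$$

*Proof.* Call the squared norm of the $\mathsf{loop}$ component the *load* of a step, and suppose $w(S)\le A$. By Lemma 4.6, Step 4 of round $j$ has load

$$\langle\psi,K|V_j(K)|^2\psi\rangle\le A\Big(\sum_{e\le j}|u_e|\Big)^2.$$

The load of Step 2 of round $j$ exceeds that of the preceding Step 4 by at most $|u_j|^2$. These bounds sum to $\Xi$ over the $L-1$ inverse steps, and to $1+\Xi$ over the $L$ forward steps.

Run $t$ instances in lockstep. For a step with load bound $p$, provide $N=\lceil6tp+2\log_2(400L)\rceil$ controlled applications of $M_S^{\pm1}$, and route them to the first $N$ instances whose clocks read $\mathsf{loop}$. The step does not change the clocks, so the routing can be uncomputed. The resulting circuit is a probe, and each step is exact unless more than $N$ clocks read $\mathsf{loop}$.

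In the ideal product state, the number of such clocks is binomial with mean at most $tp$. By a Chernoff bound, it exceeds $N$ with probability at most $2^{-N}$. Each of the fewer than $2L$ query steps therefore contributes error at most $2\cdot2^{-N/2}\le1/(200L)$. ∎

We now choose $u$ so that the output has a phase proportional to the influence. Given $\lambda>0$, put

$$\ell:=\lceil\lambda\rceil,\qquad L:=2\ell,\qquad\mu:=\frac{\lambda}{2\ell}\le\frac12,\qquad\nu:=\sqrt{1-\mu^2},$$

$$u^\pm_j:=\begin{cases}\pm i\mu/\sqrt\ell&j\le\ell,\\ \nu/\sqrt\ell&j>\ell.\end{cases}\tag6$$

For these vectors $\Xi\le16A\lambda^2$. Indeed, $\Xi=A\mu^2$ if $\ell=1$, and $\Xi\le AL^2$ with $L\le4\lambda$ otherwise.

**Lemma 4.8.** *Let $\widehat\gamma_\pm:=\langle\widehat F_{u^\pm}(S),\widehat F_{u^\pm}(S')\rangle$. If $\zeta:=\ell\max\{w,w'\}\le1/32$, then $|1-\widehat\gamma_\pm|\ge\lambda|w'-w|/8$ for at least one sign.*

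*Proof.* Assume $\delta:=w'-w\ge0$. Write $V_j=(\nu X_j\pm i\mu Y_j)/\sqrt\ell$, where

$$X_j(z):=\sum_{\ell<e\le j}(1-z)^{j-e},\qquad Y_j(z):=\sum_{e\le\min\{j,\ell\}}(1-z)^{j-e}.$$

For real functions $f,g$, let $\{f,g\}:=f(w)g(w')-g(w)f(w')$. If $c=\nu f+i\mu g$, then $\mathrm{Im}\big(\overline{c(w)}\,c(w')\big)=\mu\nu\{f,g\}$.

Changing the sign in (6) conjugates every coefficient in (5). So $\widehat\gamma_+-\widehat\gamma_-$ involves only these imaginary parts. The terms with $j\le\ell$ have purely imaginary coefficients and contribute nothing. For $j>\ell$ we have $\sqrt\ell\,o_j=\nu(1-zX_{j-1})\mp i\mu zY_{j-1}$. Writing $g_0:=\langle\phi_0(S),\phi_0(S')\rangle$ and $g_1:=\langle\phi_1(S),\phi_1(S')\rangle$, we obtain

$$\frac{\widehat\gamma_+-\widehat\gamma_-}{2i}=\frac{\mu\nu}{\ell}\left[-g_0\sum_{j>\ell}\{1,zY_{j-1}\}+(1+g_0)\,ww'\sum_{j>\ell}\{X_{j-1},Y_{j-1}\}+g_1\{X_L,Y_L\}\right].$$

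The first sum is the main term. For $j>\ell$, the function $zY_{j-1}$ is a sum of $\ell$ terms $z(1-z)^e$ with $0\le e\le2\ell$. On $[w,w']$, each has derivative at least $1-2ez\ge1-4\zeta$. Hence $\{1,zY_{j-1}\}\ge\ell(1-4\zeta)\delta$.

For the other terms, $X_j$ and $Y_j$ are bounded by $\ell$ and are $2\ell^2$-Lipschitz on $[0,1]$. Hence $|\{X_j,Y_j\}|\le4\ell^3\delta$. By (3), $\frac12\le|g_0|\le1$ and $|g_1|\le\zeta/\ell$. Altogether,

$$\frac{|\widehat\gamma_+-\widehat\gamma_-|}2\ge\mu\nu\ell\delta\left(\frac{1-4\zeta}2-8\zeta^2-4\zeta\right)\ge\frac\lambda2\cdot\frac{\sqrt3}2\cdot0.3\,\delta\ge\frac{\lambda\delta}8.$$

The lemma follows from the triangle inequality. ∎

### 4.4 Proof of the Trade-off

*Proof of Theorem 4.1.* Theorem 3.1 covers $r=0$, so assume $r\ge1$. Fix a parameter $\alpha\in(0,1]$.

Let $\mathcal A$ be the set of powers of two in $[\beta^2,2^{-12}]$, so that $|\mathcal A|=O(\log(1/\varepsilon))$. To each scale $A\in\mathcal A$ associate $\lambda:=\alpha/\sqrt A$ and $\ell:=\lceil\lambda\rceil$. Then

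$$\ell A\le\sqrt A+A\le1/32,\qquad\ell-1\le\alpha/\beta.\tag7$$

Choose $b=\mathrm{poly}(k/(\alpha\varepsilon))$ so that the error in Lemma 4.6 is at most $\alpha\beta/(100\tau_{\max})$ for all $L\le2\lceil1/\beta\rceil$.

**Separators.** Fix $\tau$ and put $\eta:=\beta/\tau$. Draw $t$ uniformly from $\{1,\dots,\lceil80/(\alpha\eta)\rceil\}$. Consider sets $S,S'$ satisfying the hypothesis of (4).

If $\eta\ge\alpha$, use $F_0^{\otimes t}$, which makes no inverse queries. By (1) and the triangle inequality,

$$1-\mathrm{Re}\langle F_0(S),F_0(S')\rangle\ge\Big(\sqrt{\mathrm{Inf}^\rho_S}-\sqrt{\mathrm{Inf}^\rho_{S'}}\Big)^2\ge\eta^2\ge\alpha\eta.$$

Lemma 4.5 with $g=\alpha\eta/20$ gives quality $1$.

If $\eta<\alpha$, choose a uniformly random scale $A$ and sign, and use the probe of Lemma 4.7 with the vector (6). With probability $1/|\mathcal A|$ we have $A/2<\max\{w,w'\}\le A$, and then $|w'-w|\ge\eta\sqrt{A/2}$. By (7) and Lemmas 4.6 and 4.8, one of the two signs satisfies

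$$|1-\langle F_u(S),F_u(S')\rangle|\ge\frac{\alpha\eta}{8\sqrt2}-\frac{3\alpha\eta}{100}\ge\frac{\alpha\eta}{20}.$$

For this scale and sign, Lemma 4.5 gives expected squared distance at least $1$. At least $1/2$ of it survives the error in Lemma 4.7. The quality is therefore at least $1/(4|\mathcal A|)$. In this case $\Xi\le16\alpha^2$ and $\ell\le2\alpha/\eta$.

In both cases the separator makes $\widetilde O(\tau/(\alpha\varepsilon))$ queries, of which $\widetilde O(\alpha\tau/\varepsilon)$ are inverse queries.

**Verification.** For each scale $A\ge100\beta^2$, take $L=\ell$, $u_j=1/\sqrt\ell$ and $t=\lceil4/(\ell A)\rceil\le5/(\ell A)$. Run the probe of Lemma 4.7 on $R$, measure the clocks, and raise an *alarm* if any of them reads $\mathsf{loop}$. Write $w=w(R)$.

If $R$ is not heavy, then $w\le A/25$ at each of these scales. One ideal instance ends in $\mathsf{loop}$ with probability at most $\ell w$. The alarm probability is thus at most $t\ell w+0.02<1/3$.

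If $\mathrm{Inf}^\rho_R\ge\varepsilon^2$, then $A/2<w\le A$ at one of these scales. There $V_\ell(w)\ge\frac{31}{32}\sqrt\ell$ by (7). By Lemma 4.6 and the choice of $b$, one ideal instance ends in $\mathsf{loop}$ with probability at least $0.9\,\ell w$. The alarm probability is thus at least $1-e^{-1.8}-0.02>2/3$.

Repeat each scale $O(\log(k/\varepsilon))$ times, and fail if some scale raises an alarm in most of its runs. This satisfies (V). Here $t\le5/(\alpha\beta)$ and $t\Xi\le5(\ell-1)$. By (7), Verify makes $\widetilde O(1/(\alpha\varepsilon))$ queries, of which $\widetilde O(\alpha/\varepsilon)$ are inverse queries.

**Conclusion.** Proposition 4.4 gives a tester with at most $Qk/(\alpha\varepsilon)$ queries and at most $Q\alpha k/\varepsilon$ inverse queries, where $Q=\mathrm{polylog}(k/\varepsilon)$ does not depend on $\alpha$. Taking $\alpha=\min\{1,r\varepsilon/(Qk)\}$ gives the stated query bounds. Since $1/\alpha\le\mathrm{poly}(k/\varepsilon)$, the number of copies is polynomial in $k/\varepsilon$. ∎

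## 5 A Matching Lower Bound for Every Number of Inverse Queries

**Theorem 5.1.** *There is a constant $c_0>0$ for which the following holds. Let $k$ be sufficiently large, $n\ge35k$, and $0<\varepsilon\le1/2$. Suppose a tester for Problem 1 uses at most $2^{k/10}$ copies of $\rho$ and makes $q$ queries, at most $r$ of them to $U^\dagger$. Then $q\ge c_0k/\varepsilon$. If also $\varepsilon\ge2^{-c_0k}$, then*

$$q\,(r+1)\ge c_0\,k^2/\varepsilon^2.$$

For $c_0$ small enough, the testers of Sections 3 and 4 respect this limit on copies whenever $\varepsilon\ge2^{-c_0k}$.

### 5.1 The Hard Instances

Let $m:=\lfloor k/3\rfloor$, $d:=2^m$ and $\theta:=\arcsin(2\varepsilon)\le\pi\varepsilon$. We use an *address* register of $m$ qubits, a *table* of $m\times101$ qubits, and a *target* register of $m$ qubits. On any remaining qubits, $U$ is the identity and $\rho$ is the all-zeros state.

A *key* $y\in[101]^m$ selects one entry in each row of the table. For $z\in\{0,1\}^{m\times101}$, let $z^y$ denote the $m$ selected bits and $z^{-y}$ the other $100m$ bits. For $c\in\{0,1\}^{100m}$, let $\iota_y(c)$ be the table whose selected bits are zero and whose other bits are $c$. We write $|z|$ for Hamming weight.

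The Gilbert–Varshamov bound gives a code $\mathcal C\subseteq\{0,1\}^{100m}$ with minimum distance greater than $100m/3$ and $|\mathcal C|\ge2^{8m}$, since the binary entropy of $1/3$ is less than $0.92$. Let $\mathrm{dec}$ map each string to a nearest codeword.

Let $\varphi(t):=\max\{0,1-12t/m\}$. Let $H$ be the Hadamard transform on the target. It is Hermitian and unitary, with entries $\pm d^{-1/2}$.

Draw the following independently and uniformly: a key $y$, a pad $\pi_a\in\{0,1\}^{m\times101}$ for each address $a$, and a diagonal unitary $W=\mathrm{diag}(\omega_1,\dots,\omega_d)$ on the target. Also draw signs $s(a,c)\in\{\pm1\}$, for addresses $a$ and codewords $c$, in one of two ways.

- In the **yes ensemble**, $s(a,c)$ depends only on $a$, and is independent and uniform across addresses.
- In the **no ensemble**, all the signs $s(a,c)$ are independent and uniform.

The state $\rho$ consists of the basis state $|a,\pi_a\oplus\iota_y(c)\rangle$, for uniform $a$ and $c\in\mathcal C$, and a maximally mixed target. The unitary is

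$$U:=\sum_{a,x}|a,x\rangle\langle a,x|\otimes\exp\Big(i\theta\cdot s\big(a,\mathrm{dec}((x\oplus\pi_a)^{-y})\big)\cdot\varphi\big(|(x\oplus\pi_a)^y|\big)\cdot H\Big)\,W.$$

**Lemma 5.2.** *Every unitary in the yes ensemble is a $k$-junta. With probability $1-o(1)$, an instance from the no ensemble has $\mathrm{dist}_\rho(U,V)\ge\varepsilon$ for all $k$-juntas $V$.*

*Proof.* A yes instance acts only on the address, the selected entries and the target. These are $3m\le k$ qubits.

Consider a no instance and a $k$-junta $V$. Let $T$ be the set of table entries on which $V$ acts. The block $V_{a,x}:=\langle a,x|V|a,x\rangle$, with any remaining qubits fixed to zero, is a contraction on the target that depends only on $(a,x_T)$. For $(a,x)$ drawn as in $\rho$,

$$\mathrm{Tr}(\rho U^\dagger V)=\mathbf E\Big[\tfrac1d\mathrm{Tr}\big(W^\dagger(\cos\theta-i\,s(a,c)\sin\theta\,H)V_{a,x}\big)\Big].$$

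Let $\bar s:=\mathbf E[s(a,c)\mid a,x_T]$. Conditioning on $(a,x_T)$ and bounding the normalized trace by the operator norm gives

$$|\mathrm{Tr}(\rho U^\dagger V)|\le\mathbf E\sqrt{1-(1-\bar s^2)\sin^2\theta}\le1-2\varepsilon^2(1-\mathbf E|\bar s|).$$

It remains to show that $\mathbf E|\bar s|\le1/2$ for all $T$. We have $\mathbf E|\bar s|=\max_g\mathbf E[s(a,c)g(a,x_T)]$, where $g$ ranges over $\pm1$-valued functions. Fix the key and the pads. For each pair $(T,g)$, this expectation is an average of at least $2^{9m}$ independent signs. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $\exp(-2^{9m}/8)$. There are at most $2^{101m}\cdot2^{2^{m+k}}$ pairs and $m+k\le4m+2$, so a union bound finishes the proof. ∎

We deduce the theorem from the next proposition, which is proved in Section 5.2.

**Proposition 5.3.** *Let $f_\xi,g_\xi:[101]^m\to[-1,1]$ be functions indexed by the basis states $\xi$ of a register. Suppose that for every $\xi$:*

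1. *changing one coordinate of $y$ changes $f_\xi(y)$ by at most $12/m$; and*
2. *$\Pr_y[f_\xi(y)\ne g_\xi(y)]\le e^{-m/80}$.*

*Let $U^f:=\sum_\xi|\xi\rangle\langle\xi|\otimes e^{i\theta f_\xi(y)H}W$ for random $y$ and $W$, and define $U^g$ in the same way. Suppose an algorithm makes $q$ queries, at most $r$ of them inverse queries, and its average acceptance probabilities on $U^f$ and $U^g$ differ by at least $0.6$. Then*

$$\frac{q\theta^2}{m^2}+q\theta e^{-m/320}+\frac\theta m\min\Big\{q,\ \sqrt{qr}+\frac{q^2}{\sqrt d}\Big\}=\Omega(1).\tag8$$

*Proof of Theorem 5.1.* A copy of $\rho$ amounts to a classical sample $(a,\pi_a\oplus\iota_y(c))$. Draw one uniform codeword $c_a$ for each address, and use it in every sample with that address. This changes the experiment only if two samples share an address, which has probability at most $2^{k/5-m}=o(1)$.

Couple the two ensembles by using the sign $s(a,c_a)$ of the no instance as the sign of address $a$ in the yes instance. Put $x_a:=\pi_a\oplus\iota_y(c_a)$. The pads are uniform, so the strings $x_a$, the codewords $c_a$, the signs and the sampled addresses are jointly independent of $(y,W)$.

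By Lemma 5.2, the tester's acceptance probabilities on the two ensembles differ by at least $0.8-o(1)$. We can therefore fix all the data just listed so that the difference is at least $0.6$. The samples are now fixed strings, the same in both cases, and only $y$ and $W$ are random.

For $\xi=(a,x)$, put $z:=x\oplus x_a$. The two oracles are $U^f$ and $U^g$, where

$$f_\xi(y)=s(a,c_a)\,\varphi(|z^y|),\qquad g_\xi(y)=s\big(a,\mathrm{dec}(z^{-y}\oplus c_a)\big)\,\varphi(|z^y|).$$

Condition 1 of Proposition 5.3 is immediate. For Condition 2, the inequality $f_\xi(y)\ne g_\xi(y)$ requires both $|z^y|<m/12$ and $|z^{-y}|>100m/6$. If the latter holds for some key, then $\mathbf E_y|z^y|=|z|/101>0.165m$. Since $|z^y|$ is a sum of $m$ independent bits, Hoeffding's inequality gives

$$\Pr_y[|z^y|<m/12]\le e^{-2(0.08)^2m}\le e^{-m/80}.$$

Thus (8) holds. If $q<c_0k/\varepsilon$, its left side is $O(c_0)+o(1)$. If $q(r+1)<c_0k^2/\varepsilon^2$ and $\varepsilon\ge2^{-c_0k}$, then $q\le k^22^{2c_0k}$, and the left side is $O(\sqrt{c_0})+o(1)$ for small $c_0$. Both contradict (8) once $c_0$ is small enough. ∎

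### 5.2 An Adversary Bound That Counts Inverse Queries

We identify a function of the key with the corresponding diagonal matrix on $\mathbb C^{[101]^m}$. The proof uses the following adversary matrix, which we construct afterwards.

**Lemma 5.4.** *There is a Hermitian matrix $\Gamma$ on $\mathbb C^{[101]^m}$ with $\|\Gamma\|\le1$ that fixes the uniform superposition and has the following properties.*

- **(a)** *If $f$ satisfies Condition 1 of Proposition 5.3, then $\|[f,\Gamma]\|=O(1/m)$ and $\|[f,[f,\Gamma]]\|=O(1/m^2)$.*
- **(b)** *If a set $\mathcal B$ of keys has density at most $e^{-m/80}$, then $\|\Gamma\,\mathbf 1_{\mathcal B}\|\le e^{-m/320}$.*

*Proof of Proposition 5.3.* Defer all measurements. Each of the $q$ query steps then has a control $\varsigma\in\{-1,0,1\}$ and applies the $\varsigma$-th power of the oracle. The squared norms of the $\varsigma=-1$ components sum to at most $r$ over all steps. Split each query to $U^f$ into three parts:

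- (i) apply $W$ if $\varsigma=1$;
- (ii) apply $O_f:=\sum_{\varsigma,\xi}|\varsigma,\xi\rangle\langle\varsigma,\xi|\otimes e^{i\theta\varsigma f_\xi(y)H}$;
- (iii) apply $W^\dagger$ if $\varsigma=-1$.

Split the queries to $U^g$ in the same way.

Purify $y$ by a uniform superposition. Purify $W$ by the constant function in the $L^2$ space of the $d$-dimensional torus. That space has the orthonormal basis $|\mu\rangle:=\prod_e\omega_e^{\mu_e}$ for $\mu\in\mathbb Z^d$. On the target basis state $|e\rangle$, the operator $W^{\pm1}$ adds $\pm1$ to $\mu_e$. Initially $\mu=0$, so $\|\mu\|_1\le q$ throughout.

**The progress measure.** Let $\Psi$ and $\Psi'$ be the joint states in the runs with $U^f$ and $U^g$, and track $\langle\Psi,\Gamma\Psi'\rangle$. It starts at $1$. Let $p$ and $p'$ be the two acceptance probabilities. Since $\Gamma$ commutes with the final measurement, the final value has modulus at most

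$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le0.8.$$

Only part (ii) of a query can change this measure, because every other operation is the same in both runs and commutes with $\Gamma$.

**One query.** Fix $\varsigma$, $\xi$ and an eigenvalue $\pm1$ of $H$. On this block, $O_f^\dagger\Gamma O_f=e^{-itf_\xi}\Gamma e^{itf_\xi}$ with $t=\pm\theta\varsigma$. By Taylor's theorem, this equals $\Gamma-it[f_\xi,\Gamma]$ up to an error of norm at most $\frac{\theta^2}2\|[f_\xi,[f_\xi,\Gamma]]\|$.

On the same block, $O_g-O_f$ has norm at most $2\theta$ and is supported on the keys where $f_\xi\ne g_\xi$. Lemma 5.4 therefore gives

$$O_f^\dagger\Gamma O_g=\Gamma+H\otimes\Delta+\mathcal E,\qquad\Delta:=-i\theta\sum_{\varsigma,\xi}\varsigma\,|\varsigma,\xi\rangle\langle\varsigma,\xi|\otimes[f_\xi,\Gamma],$$

where $\|\Delta\|=O(\theta/m)$ and $\|\mathcal E\|=O(\theta^2/m^2+\theta e^{-m/320})$. The error $\mathcal E$ accounts for the first two terms of (8).

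**The first-order terms.** Let $\Psi_j$ and $\Psi'_j$ be the states just before part (ii) of query $j$. It remains to bound

$$\Sigma:=\sum_{j=1}^q|\langle\Psi_j,(H\otimes\Delta)\Psi_j'\rangle|.$$

Clearly $\Sigma\le q\|\Delta\|$. For the other bound, let $\Pi$ project onto the basis states with $\|\mu\|_1\le q$ in which either $\varsigma=0$, or $\varsigma=1$ and $\mu_e\ge1$. Here $e$ is the value of the target.

The operator $\Delta$ vanishes when $\varsigma=0$. For fixed $\mu$, at most $q$ values of $e$ have $\mu_e\ge1$, and a submatrix of $H$ with at most $q$ rows and columns has norm at most $q/\sqrt d$. Hence

$$\|\Pi(H\otimes\Delta)\Pi\|\le\|\Delta\|\,q/\sqrt d.$$

We claim that

$$\sum_j\|(I-\Pi)\Psi_j\|^2\le2r.\tag9$$

The components with $\varsigma=-1$ contribute at most $r$. The other components outside $\Pi$ have $\varsigma=1$ and $\mu_e\le0$. To bound them, consider the expected value of $\sum_e\max\{0,-\mu_e\}$. It starts at zero, is never negative, and changes only in parts (i) and (iii). Part (iii) raises it by at most $r$ in total. Part (i) of query $j$ lowers it by exactly the squared norm of the component of $\Psi_j$ with $\varsigma=1$ and $\mu_e\le0$. These components therefore also contribute at most $r$, which proves (9).

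The same bound holds for $\Psi'_j$. By Cauchy–Schwarz,

$$\Sigma\le\|\Delta\|\sum_{j=1}^q\Big(\frac q{\sqrt d}+\|(I-\Pi)\Psi_j\|+\|(I-\Pi)\Psi'_j\|\Big)\le\|\Delta\|\Big(\frac{q^2}{\sqrt d}+2\sqrt{2qr}\Big).$$

The progress measure must change by at least $0.2$ in total, and (8) follows. ∎

*Proof of Lemma 5.4.* Let $\mathcal P$ be the transition matrix of the walk on keys that resamples one uniformly chosen coordinate, and put $\mathcal L:=I-\mathcal P$. Identify $[101]$ with $\mathbb Z_{101}$. A character with $j$ nontrivial coordinates is an eigenvector of $\mathcal L$ with eigenvalue $j/m$.

Fix a constant $\delta\in(0,1)$ with $(100e/\delta)^\delta\le e^{1/160}$. Fix a smooth function $\gamma:\mathbb R\to[0,1]$, supported in $[-\delta,\delta]$, with $\gamma(0)=1$. Set $\Gamma:=\gamma(\mathcal L)$. This is a Hermitian contraction that fixes the uniform superposition.

For (b), the rank of $\Gamma$ is at most

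$$\sum_{j\le\delta m}\binom mj100^j\le(100e/\delta)^{\delta m}\le e^{m/160}.$$

The diagonal of $\Gamma^2$ is constant, by translation invariance. So

$$\|\Gamma\mathbf 1_{\mathcal B}\|^2\le\mathrm{Tr}(\mathbf 1_{\mathcal B}\Gamma^2)\le e^{-m/80}\,\mathrm{Tr}(\Gamma^2)\le e^{-m/160}.$$

For (a), write $\partial X:=[f,X]$. For $j\in\{1,2\}$, the entries of $\partial^j\mathcal L$ are $-\mathcal P(y,y')(f(y)-f(y'))^j$. They are bounded in modulus by the entries of $(12/m)^j\mathcal P$, so $\|\partial^j\mathcal L\|\le(12/m)^j$. Duhamel's formula reads

$$\partial e^{it\mathcal L}=it\int_0^1e^{ist\mathcal L}(\partial\mathcal L)e^{i(1-s)t\mathcal L}\,ds.$$

Using it once, and then again with the Leibniz rule, gives

$$\|\partial e^{it\mathcal L}\|\le|t|\cdot\frac{12}m,\qquad\|\partial^2e^{it\mathcal L}\|\le(|t|+t^2)\Big(\frac{12}m\Big)^2.$$

Finally, $\Gamma=\int\widehat\gamma(t)e^{it\mathcal L}\,dt$, where $\widehat\gamma$ is a Schwartz function that does not depend on $m$. Integrating the last two bounds against $|\widehat\gamma|$ proves (a). ∎
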